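# Admissible Subset Selection: Identifying Latent Subsets in Training Data with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision sources are often more reliable on some parts of a dataset than on others. Socratic learning locates these parts by running the LASSO on the disagreement between a generative and a discriminative model. Its main theorem recovers the relevant features, out of $P$ candidates and with probability $1-\delta$, from $\max(8\beta^4/\gamma^2,32)\,c^{-2}\log(4P/\delta)$ unlabeled points. The hypotheses involve an incoherence margin $\alpha\le1$, a dependence bound $\beta\ge1$, a signal strength $\gamma$ and a misspecification margin $c$. Standard LASSO theory lowers the requirement to order $c^{-2}\log(P/\delta)$. We present *admissible subset selection*, which under the same hypotheses needs only $32(\alpha/\beta)\,c^{-2}\log(2P/\delta)$ points. For $\alpha\le1/2$ and $\gamma$ below a universal constant, we prove that this is minimax optimal up to a constant factor, and that the LASSO loses a factor of order $\beta/\alpha$ however it is tuned. Our selector searches over subsets, and a lower bound for low-degree polynomials gives evidence that this cost is inherent.

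## 1 Introduction

Training sets for large models are often labeled by heuristics, knowledge bases and crowd workers, whose votes are merged by a generative model [14]. One accuracy per source is a poor description when the data contains latent subsets on which the sources behave differently. Varma et al. [18] proposed to find such subsets by selecting the features that predict where the generative model disagrees with a discriminative one. Their main theorem bounds the amount of unlabeled data that suffices for this step.

Determining how much data is actually required is difficult for three reasons. First, the disagreement does not follow a linear model, so irrelevant features may remain correlated with the residual. Second, the hypotheses do not restrict dependence among irrelevant features. Sparse eigenvalues can therefore vanish, and the usual guarantees for nonconvex penalties and best subset selection do not apply. Finally, the methods that incoherence was designed for, the LASSO and greedy selection, compare the correlations of individual features. We show that these comparisons can waste most of the data.

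For an example, suppose that features come in pairs, and that each pair marks a subset of the objects. Competing pairs may mark subsets that differ on only about an $\alpha/\beta$ fraction of the objects. All the evidence about which pair is right lies in that fraction, while the correlation of a single feature collects noise from every object.

We present admissible subset selection, which turns the hypotheses on the features into constraints on the search. It minimizes a penalized residual over those sets that are themselves incoherent and well conditioned. Two such sets, once their common features are projected out, span subspaces whose angle has cosine at most $1-\alpha$. This separation takes the place of a sparse eigenvalue condition. Table 1 compares the resulting bound with earlier ones.

**Table 1.** Order of the sample size, divided by $\log(P/\delta)$.

| Result | General margin $c$ | Linear model ($c=\alpha\gamma/\beta$) |
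|---|---|---|
| Varma et al. [18] | $\max(\beta^4/\gamma^2,1)/c^2$ | $\max(\beta^4/\gamma^2,1)\,\beta^2/(\alpha\gamma)^2$ |
| Standard LASSO analysis [16, 19] | $1/c^2$ | $\beta^2/(\alpha\gamma)^2$ |
| **Admissible subset selection (Theorem 1)** | $\alpha/(\beta c^2)$ | $\beta/(\alpha\gamma^2)$ |
| Lower bound for every selector (Theorem 2a) | $\alpha/(\beta c^2)$ | $\beta/(\alpha\gamma^2)$ |
| Lower bound for the LASSO (Theorem 2b) | $1/c^2$ | $\beta^2/(\alpha\gamma)^2$ |

**Summary of Contributions.** Our main result, in Section 3, is a recovery guarantee under the hypotheses of [18] whose order improves on the LASSO's by the factor $\beta/\alpha$. In Section 4.1, we prove matching lower bounds, for all selectors and for the LASSO, using binary features and binary disagreements. In Section 4.2, we prove that low-degree polynomials need as much data as the LASSO for an associated detection problem. Complete proofs are in the appendix.

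## 2 Background

**Difference Model.** There are $N$ objects, with binary features $X\in\{-1,1\}^{N\times P}$. The generative and discriminative models assign labels $Y_G$ and $Y_D$, and their entrywise product defines the disagreement $\tilde Y=-Y_GY_D\in[-1,1]^N$. A *selector* sees $(X,\tilde Y)$ and must return the set $S$ of relevant features.

As in the proof in [18], we treat $X$ as fixed and the entries of $\tilde Y$ as independent. This holds conditionally on $X$ if the objects are independent and the two models were fitted on separate data.

Write $\mu=\mathbb E\tilde Y$, $\xi=\tilde Y-\mu$ and $\Sigma=X^\top X/N$. Let $x_j$ be the $j$th column of $X$, and let $\Pi_T$ be the orthogonal projection onto the span of the columns in $T$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. An unmarked norm is Euclidean. Set
$$\theta^*=\Sigma_{SS}^{-1}X_S^\top\mu/N,\qquad r=(I-\Pi_S)\mu .$$

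**Recovery Conditions.** Let $0<\alpha\le1\le\beta$, $\gamma>0$ and $0<c\le\alpha\gamma/\beta$. An *instance* consists of $X$, $S$ and a law for $\tilde Y$ such that

$$\|\Sigma_{\bar SS}\Sigma_{SS}^{-1}\|_\infty\le1-\alpha,\tag{1}$$

$$\|\Sigma_{SS}^{-1}\|_\infty\le\beta,\tag{2}$$

$$|\theta^*_i|\ge\gamma\quad\text{for all }i\in S,\tag{3}$$

$$\|X_{\bar S}^\top r/N\|_\infty\le\alpha\gamma/\beta-c.\tag{4}$$

These are the four hypotheses of [18], with correlations averaged over the objects as in the proof given there. We will often use the relative margin
$$t=\frac{\beta c}{\alpha\gamma}\in(0,1].$$
A linear model supported on $S$ has $r=0$ and allows $t=1$.

**LASSO Baseline.** The selector of [18] is the support of
$$\hat\theta\in\arg\min_\theta\ \frac1{2N}\|X\theta-\tilde Y\|^2+\lambda\|\theta\|_1.\tag{5}$$
Their main theorem states that it succeeds with probability $1-\delta$ once $N\ge\max(8\beta^4/\gamma^2,32)\,c^{-2}\log(4P/\delta)$. The arguments of Tropp [16] and Wainwright [19] give a stronger baseline. We record it for comparison and claim no novelty for it.

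**Proposition 1.** *If $\lambda=\gamma/\beta-c/(2\alpha)$ and $N\ge8c^{-2}\log(2P/\delta)$, then on every instance, with probability at least $1-\delta$, problem (5) has a unique solution and its support is $S$.*

## 3 Admissible Subset Selection

We first define the selector and explain why its search must be restricted. We then state its guarantee.

### 3.1 Algorithm

Call a set $T\subseteq\{1,\dots,P\}$ *admissible* if it is empty or
$$\lambda_{\min}(\Sigma_{TT})\ge1/\beta\qquad\text{and}\qquad\|\Sigma_{\bar TT}\Sigma_{TT}^{-1}\|_\infty\le1-\alpha .$$
This can be checked from $X$ alone. Conditions (1) and (2) make $S$ admissible, since the spectral radius of $\Sigma_{SS}^{-1}$ is at most $\|\Sigma_{SS}^{-1}\|_\infty$.

> **Algorithm 1: Admissible Subset Selection**
>
> **Input:** features $X$, disagreement $\tilde Y$, parameters $\alpha,\beta$, penalty $\kappa$, size limit $K$.
>
> 1. List the admissible sets $T$ with $|T|\le K$.
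> 2. For each one, compute $J(T)=\|(I-\Pi_T)\tilde Y\|^2+N\kappa|T|$.
> 3. Return a set that minimizes $J$.

The algorithm uses $P^{K+1}\operatorname{poly}(N,K)$ arithmetic operations. The size of $S$ need not be known. Indeed $N\ge\|X_S\theta^*\|^2\ge N\gamma^2|S|/\beta$, so $K=\lfloor\beta/\gamma^2\rfloor$ is always large enough.

Without the admissibility constraint, the procedure can fail for every $\kappa$, even with no noise. Let $x_1$ be all ones. Let $x_2,x_3$ be orthogonal to $x_1$ and agree with each other on a fraction $\gamma<1/8$ of the objects. Put $\tilde Y=\gamma x_1+(x_2+x_3)/4$. Then $S=\{1\}$ satisfies (1)–(4) with $\alpha=\beta=1$ and $c=\gamma/2$. However, $J(S)\le J(\emptyset)$ requires $\kappa\le\gamma^2$, while $J(S)\le J(\{1,2,3\})$ requires $\kappa\ge\gamma/8$.

### 3.2 Theoretical Guarantees: Recovering the Relevant Features

Like the regularization parameter in [18], our penalty is chosen from $\alpha,\beta,\gamma$ and $c$.

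**Theorem 1.** *Suppose that (1)–(4) hold, and let $\delta\in(0,1)$. Run Algorithm 1 with $\kappa=\gamma(\alpha\gamma/\beta-3c/4)$ and any $K\ge|S|$. If*
$$N\ \ge\ \frac{32\,\alpha}{\beta c^2}\log\frac{2P}{\delta},$$
*then it returns $S$ with probability at least $1-\delta$. The same holds if (2) is weakened to $\lambda_{\min}(\Sigma_{SS})\ge1/\beta$.*

Since $\alpha\le1\le\beta$, this requirement is smaller than that of [18] for all parameter values. It does not say that stronger dependence makes recovery easier, because $c$ is at most $\alpha\gamma/\beta$. In terms of the relative margin, the leading factor is $32\beta/(\alpha t^2\gamma^2)$, compared with $8\beta^2/(\alpha t\gamma)^2$ in Proposition 1. Quadratic dependence on $\beta/\alpha$ thus becomes linear.

Here is an outline of the argument, which is given in full in Appendix A. Fix an admissible competitor $T$ that differs from $S$ in $d$ features, and project out $S\cap T$. Regressing the remaining features of either set on those of the other shrinks $\ell_1$ norms by the factor $1-\alpha$. The composition of the two regressions represents a symmetric operator, so this $\ell_1$ contraction bounds the Euclidean angle between the two spans.

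The angle bound and the penalty give $S$ a lead proportional to $d$, for every $c>0$. The noise in $J(T)-J(S)$ is driven by the difference between the two fits, which is small exactly when the lead is small. As a result, $T$ wins with probability at most $\big(\tfrac2{\sqrt3}e^{-N\beta c^2/(32\alpha)}\big)^d$, and we sum over $T$.

## 4 Optimality Results

We now compare Theorem 1 with the limits of arbitrary selectors, of the LASSO, and of low-degree polynomials.

### 4.1 Performance of Arbitrary Selectors and of the LASSO

**Theorem 2.** *Let $\alpha\le1/2$, $\beta\ge1$, $\gamma\le10^{-3}$, $0<c\le\alpha\gamma/\beta$, $P\ge6$ and $\delta\le1/8$. Put $L=\log(P/\delta)$, and let $N$ be an even integer with $N\ge512\gamma^2\alpha L/(\beta c^2)$.*

*(a) If $N\le\alpha L/(200\beta c^2)$, then every selector fails with probability greater than $\delta$ on some instance with $|S|=2$.*

*(b) If $N\le L/(1024c^2)$ and $L$ exceeds a universal constant, then there is an instance with $|S|=2$ on which, with probability greater than $\delta$, no solution of (5) for any $\lambda\ge0$ has support $S$.*

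Define the sample complexity as the least $N_0$ such that the failure probability is at most $\delta$ on all instances with $N\ge N_0$. Each range in Theorem 2 contains an even integer that is at least half its upper endpoint. For these parameters, Theorem 1 and Proposition 1 therefore give
$$N_{\rm minimax}=\Theta\Big(\frac{\alpha}{\beta c^2}\log\frac P\delta\Big),\qquad N_{\rm LASSO}=\Theta\Big(\frac1{c^2}\log\frac P\delta\Big),$$
with universal constants. The gap already appears with two relevant features, where Algorithm 1 with $K=2$ is cubic in $P$. Letting $c\to0$ in (a) also shows that no selector has finite sample complexity at the threshold $\alpha\gamma/\beta$ in (4).

### 4.2 Performance of Low-Degree Polynomials

When $S$ is large, one would like the rate of Theorem 1 without exhaustive search. The next theorem identifies an obstacle at the LASSO's sample size.

**Theorem 3.** *Fix $0<\alpha<1<\beta$ and $t\in(0,1]$. There are constants $C_1,k_0,b>0$, depending only on these, with the following property. Let $P\to\infty$, let $k$ be an integer with $k_0\le k\le\log P$, and put $N=\lceil C_1k\log P\rceil$. Define $c$ and $\gamma$ by*
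$$N=\frac{\log P}{300c^2},\qquad c=\frac{t\alpha\gamma}\beta .$$
*There are a law $\mathbb P$ for $(S,X,\tilde Y)$ with $|S|=k$, and a product law $\mathbb Q$ for $(X,\tilde Y)$, such that:*

*(a) With $\mathbb P$-probability $1-o(1)$, the pair $(X,S)$ and the conditional law of $\tilde Y$ form an instance.*

*(b) Under $\mathbb P$, we have $\|X_S\mathbf 1\|_\infty\le2\sqrt k$. With $\mathbb Q$-probability $1-o(1)$, no set of size $k$ satisfies this inequality.*

*(c) For large $P$, every polynomial $f(X,\tilde Y)$ of degree at most $bk\log P$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le P^{-1/3}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

By (a) and (b), a selector that succeeds at this sample size distinguishes $\mathbb P$ from $\mathbb Q$: one checks the inequality in (b) on its output. When $\beta/\alpha\ge10^4$, Theorem 1 shows that Algorithm 1 does so in time $P^{O(k)}$. By (c), polynomials of degree $bk\log P$ do not separate the two laws. This includes the case of $\beta$ close to 1, where the relevant features are nearly orthogonal and the gap comes from $\alpha$ alone.

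Theorem 3 is an unconditional statement about polynomials. For general algorithms it is only evidence of hardness, since the low-degree heuristic [6, 9] has known counterexamples [12].

## 5 Related Work

Condition (1) is Tropp's exact recovery condition [16], a uniform version of the irrepresentable condition [22]. The closest earlier guarantees are those of Wainwright [19] for the LASSO and of Zhang [20] for greedy selection; see also Cai and Wang [3]. For a linear model, both [19] and [20] require order $\beta^2(\alpha\gamma)^{-2}\log P$ samples in our notation, and [20] needs only the eigenvalue form of (2). We know of no earlier bound with better dependence on $\alpha$ and $\beta$ under (1)–(4) alone. Thresholded and adaptive LASSO estimators [17] and nonconvex penalties [11] dispense with incoherence, but assume restricted eigenvalue or restricted convexity conditions.

The objective $J$ is classical, as is a union bound organized by the size of the symmetric difference. Best subset selection has been analyzed in linear models through the separation of $S$ from all competitors of comparable size [5, 13, 15]. Gao and Aragam [4] obtain minimax rates in terms of such a separation, including for a penalized version with unknown sparsity. Their lower bound, like ours, uses equally correlated competitors. Guo, Zhu and Fan [5, Remark 2.3] observe that the irrepresentable condition does not imply this separation. We add three things: the restriction to admissible competitors, the angle bound it yields, and an analysis that stays sharp up to the misspecification threshold.

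Computational gaps governed by restricted eigenvalues appear in [4, 21]. The use of a negatively spiked covariance to obtain hard regression instances is due to Kelner et al. [8] and Buhai, Ding and Tiegel [2], and Theorem 3 borrows that idea. Our construction is binary and satisfies (1)–(4) for the empirical Gram matrix. Its analysis counts the rows on which a function depends, following Brennan et al. [1]. The Gaussian linearization in Appendix A is the device used by Hsu, Kakade and Zhang [7], and the change of measure in Appendix B.2 is standard [10].

## 6 Conclusion

We introduced admissible subset selection and showed that it recovers the features marking latent subsets from order $\alpha(\beta c^2)^{-1}\log(P/\delta)$ unlabeled points. In the parameter range of Theorem 2, no selector does better and the LASSO is worse by a factor of order $\beta/\alpha$. It remains open whether the barrier in Theorem 3 can be derived from a standard hardness assumption.

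## References

[1] M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

[2] R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT, 2024.

[3] T. T. Cai and L. Wang. Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Trans. Inf. Theory*, 2011.

[4] M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[5] Y. Guo, Z. Zhu and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478.

[6] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[7] D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

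[8] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[9] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[10] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[11] P.-L. Loh and M. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, 2017.

[12] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[13] M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory*, 2009.

[14] A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré. Data programming: Creating large training sets, quickly. NeurIPS, 2016.

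[15] X. Shen, W. Pan and Y. Zhu. Likelihood-based selection and sharp parameter estimation. *J. Amer. Statist. Assoc.*, 2012.

[16] J. Tropp. Just relax: Convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inf. Theory*, 2006.

[17] S. van de Geer, P. Bühlmann and S. Zhou. The adaptive and the thresholded Lasso for potentially misspecified models. arXiv:1001.5176.

[18] P. Varma, B. He, D. Iter, P. Xu, R. Yu, C. De Sa and C. Ré. Socratic learning: Augmenting generative models to incorporate latent subsets in training data. arXiv:1610.08123.

[19] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

[20] T. Zhang. On the consistency of feature selection using greedy least squares regression. *JMLR*, 2009.

[21] Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

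[22] P. Zhao and B. Yu. On model selection consistency of Lasso. *JMLR*, 2006.

## A Proof of Main Theorem

The only property of the noise that we use is Hoeffding's lemma:
$$\mathbb E\,e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^N.\tag{6}$$

For admissible sets $S$ and $T$, write $C=S\cap T$, $A=S\setminus T$ and $B=T\setminus S$. Put
$$Z_A=(I-\Pi_C)X_A,\quad Z_B=(I-\Pi_C)X_B,\quad Q_A=\Pi_S-\Pi_C,\quad Q_B=\Pi_T-\Pi_C .$$
Then $Q_A$ and $Q_B$ are the orthogonal projections onto the ranges of $Z_A$ and $Z_B$. An empty set gives the zero projection.

**Lemma 1.** *For admissible $S$ and $T$:*

*(i) $Z_A^\top Z_A\succeq(N/\beta)I$ and $Z_B^\top Z_B\succeq(N/\beta)I$.*

*(ii) $\|Q_Bf\|\le(1-\alpha)\|f\|$ for every $f$ in the range of $Z_A$.*

*Proof.* For any $u$, we have $Z_Au=X_Au+X_Cu'$ for some $u'$. Admissibility of $S$ gives $\|Z_Au\|^2\ge(N/\beta)(\|u\|^2+\|u'\|^2)$. The same argument applies to $Z_B$, which proves (i).

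For (ii), we may assume that $A$ and $B$ are nonempty. If $j\in B$, admissibility of $S$ gives $\Pi_Sx_j=X_Sa_j$ with $\|a_j\|_1\le1-\alpha$. Hence
$$Q_A(I-\Pi_C)x_j=(I-\Pi_C)\Pi_Sx_j=Z_A(a_j)_A .$$
Thus $Q_AZ_B=Z_AH$, where every column of $H$ has $\ell_1$ norm at most $1-\alpha$. Admissibility of $T$ likewise gives $Q_BZ_A=Z_BH'$, with the same bound on the columns of $H'$. It follows that
$$Q_AQ_BQ_AZ_A=Z_AHH'.$$

The matrix $Q_AQ_BQ_A$ is symmetric and positive semidefinite. Its eigenvectors with nonzero eigenvalue lie in the range of $Z_A$, and $Z_A$ is injective by (i). Each nonzero eigenvalue is therefore an eigenvalue of $HH'$, and so is at most $\|HH'\|_{\ell_1\to\ell_1}\le(1-\alpha)^2$. Since $\|Q_Bf\|^2=f^\top Q_AQ_BQ_Af$, this proves (ii). ∎

**Proof of Theorem 1.** We use only (3), (4) and the admissibility of $S$. Let $G=N\alpha\gamma^2/\beta$, so that
$$N\kappa=(1-3t/4)G,\qquad t^2G=N\beta c^2/\alpha .$$
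Fix an admissible $T\ne S$ and let $d=|A|+|B|$. Then
$$J(T)-J(S)=\|Q_A\tilde Y\|^2-\|Q_B\tilde Y\|^2+(1-3t/4)G\,(|B|-|A|).\tag{7}$$

First, we bound the deterministic terms. Define
$$f=Q_A\mu=Z_A\theta^*_A,\qquad v=f-Q_Bf,\qquad w=Q_Br,$$
$$F=\frac{\|v\|}{\sqrt{2-\alpha}},\qquad R=\frac{\|w\|}{\sqrt\alpha}.$$
Because $\mu=\Pi_C\mu+f+r$, we have $Q_B\mu=Q_Bf+w$.

Lemma 1(ii) gives $\|v\|^2\ge\alpha(2-\alpha)\|f\|^2$, that is, $F\ge\sqrt\alpha\,\|f\|$. By Lemma 1(i) and (3),
$$F^2\ge G|A|.\tag{8}$$
Since $\Pi_Cr=0$, we have $Z_B^\top r=X_B^\top r$. By (4), each entry of this vector is at most $N(1-t)\alpha\gamma/\beta$ in absolute value. Lemma 1(i) gives $\|w\|^2\le(\beta/N)\|Z_B^\top r\|^2$, and so
$$R^2\le(1-t)^2G|B|.\tag{9}$$
For the cross term, Lemma 1(ii) gives
$$2\langle Q_Bf,w\rangle\le2(1-\alpha)\|f\|\,\|w\|\le2(1-\alpha)FR\le(1-\alpha)(F^2+R^2).\tag{10}$$

Next, we add the noise. Let $z=\|Q_B\xi\|$. Expand both squares, drop $\|Q_A\xi\|^2$, and apply (10):
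$$\begin{aligned}
\|Q_A\tilde Y\|^2-\|Q_B\tilde Y\|^2
&\ge\|v\|^2+2\langle v,\xi\rangle-2\langle Q_Bf,w\rangle-\|w+Q_B\xi\|^2\\
&\ge(2-\alpha)F^2+2\langle v,\xi\rangle-(1-\alpha)(F^2+R^2)-(\alpha R^2+2Rz+z^2)\\
&=F^2+2\langle v,\xi\rangle-(R+z)^2 .
\end{aligned}$$
By (9) and convexity of the square,
$$(R+z)^2\le\Big((1-t)\sqrt{G|B|}+t\cdot\frac zt\Big)^2\le(1-t)G|B|+\frac{z^2}t .$$
By (8), $F^2\ge\frac t2F^2+(1-\frac t2)G|A|$. Substituting these bounds into (7) yields
$$J(T)-J(S)\ge\frac t2F^2+\frac t4Gd-W,\qquad W=\frac{z^2}t-2\langle v,\xi\rangle.\tag{11}$$

We now bound the tail of $W$. Let $g$ be an independent standard Gaussian vector in $\mathbb R^N$, so that $e^{z^2/8}=\mathbb E_g\,e^{\langle Q_Bg,\xi\rangle/2}$. Using (6), $Q_Bv=0$ and $\|v\|^2\le2F^2$, we get
$$\mathbb E\,e^{tW/8}\le\mathbb E_g\exp\Big(\frac12\Big\|\frac{Q_Bg}2-\frac{tv}4\Big\|^2\Big)=e^{t^2\|v\|^2/32}\Big(\frac43\Big)^{|B|/2}\le e^{t^2F^2/16}\Big(\frac43\Big)^{d/2}.$$
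Markov's inequality, (11) and the assumption on $N$ then give
$$\Pr\big(J(T)\le J(S)\big)\le\Big(\frac2{\sqrt3}\,e^{-t^2G/32}\Big)^d\le\Big(\frac{\delta}{\sqrt3\,P}\Big)^d .$$

Finally, exactly $\binom Pd$ sets differ from $S$ in $d$ features. The probability that $S$ is not the unique minimizer is therefore at most
$$\Big(1+\frac\delta{\sqrt3\,P}\Big)^P-1\le e^{\delta/\sqrt3}-1\le\delta .\qquad∎$$

## B Additional Proofs

### B.1 Proof of Proposition 1

For $j\notin S$, the vector $(I-\Pi_S)x_j/N$ has norm at most $N^{-1/2}$. Each row of $\Sigma_{SS}^{-1}X_S^\top/N$ has norm at most $(\beta/N)^{1/2}$. By (6), outside an event of probability at most $2Pe^{-Nc^2/8}\le\delta$,
$$\|X_{\bar S}^\top(I-\Pi_S)\xi/N\|_\infty<c/2,\qquad\|\Sigma_{SS}^{-1}X_S^\top\xi/N\|_\infty<\sqrt\beta\,c/2 .$$
The minimizer of (5) among vectors supported in $S$ is $\hat\theta_S=\Sigma_{SS}^{-1}(X_S^\top\tilde Y/N-\lambda s)$ for some $s$ with $\|s\|_\infty\le1$. Hence $|\hat\theta_i|>\gamma-\sqrt\beta c/2-\beta\lambda\ge0$ for $i\in S$. For $j\notin S$,
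$$|x_j^\top(\tilde Y-X_S\hat\theta_S)|/N<(\alpha\gamma/\beta-c)+c/2+(1-\alpha)\lambda=\lambda .$$
So this vector solves (5). All solutions share the same residual, so the strict inequality forces them to vanish outside $S$. Uniqueness follows because $X_S$ has full column rank. ∎

### B.2 Proof of Theorem 2

Applying the data processing inequality to the indicator of an event $E$ gives, for any two laws,
$$\mathbb P'(E)\log\frac1{\mathbb P''(E)}\le\mathrm{KL}(\mathbb P'\,\|\,\mathbb P'')+\log2.\tag{12}$$

**Features.** Let $\eta=t/8$. The lower bound on $N$ reads $N\ge8\beta L/(\alpha\eta^2)$. Split the objects into three blocks of sizes $n_1,n_2,n_3$, where
$$n=\lceil N/(2\beta)\rceil,\qquad n_2=\lceil(1+2\eta)\alpha n\rceil,\qquad n_1=n-n_2,\qquad n_3=N-n .$$
Since $N$ is even, $n\le N/2\le n_3$. Since $\alpha N/(2\beta)\ge4L/\eta^2\ge1/\eta$, rounding has little effect:
$$n\le(1+\eta)\frac N{2\beta},\qquad\frac{4L}{\eta^2}\le n_2\le(1+3\eta)\alpha n\le\frac{11}{16}n .$$
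Using $(1+\eta)^2(1+3\eta)\le e^{5t/8}\le1+t$, we obtain
$$(1+\eta)n_2\le(1+t)\frac{\alpha N}{2\beta}\le\frac{\alpha N}\beta.\tag{13}$$

For $m\le\lceil P/2\rceil$, draw independent uniform vectors $u_m\in\{-1,1\}^{n_2}$ and $v_m\in\{-1,1\}^{n_3}$. Set
$$e_m=(\mathbf 1,u_m,0),\qquad o_m=(0,0,v_m),\qquad x_m^\pm=e_m\pm o_m .$$
The vectors $x_m^\pm$ are the columns of $X$, with the last one dropped if $P$ is odd. For $m\le M=\lfloor P/2\rfloor$, let $S_m$ index the $m$th pair. Note that $M-1\ge P/4$.

Call $X$ *good* if $|\langle u_l,u_m\rangle|\le\eta n_2$ and $|\langle v_l,v_m\rangle|\le\eta n_3$ for all $l\ne m$. By Hoeffding's inequality, this fails with probability at most $P^2e^{-2L}\le\delta$.

**Disagreement.** Let $h=2\gamma\min(1,2t)$, and define $a$ by $n_1a+n_2h=2\gamma n$. Then $0\le a\le7\gamma$. Under $\mathbb P_m$, the entries of $\tilde Y$ are independent signs with mean vector $\mu^m=(a\mathbf 1,hu_m,0)$. From $h\le4\gamma t$ and (13),
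$$n_2h\le4cN,\qquad n_2h^2\le16N\beta c^2/\alpha.\tag{14}$$

**Lemma 2.** *If $X$ is good, then $(X,S_m,\mathbb P_m)$ is an instance for every $m\le M$.*

*Proof.* For $l\ne m$, let $\Delta=n_2-\langle u_l,u_m\rangle$. Then
$$\alpha n\le(1-\eta)n_2\le\Delta\le(1+\eta)n_2\le n,$$
and so
$$|\langle e_l,e_m\rangle|=n-\Delta\le(1-\alpha)n,\qquad|\langle o_l,o_m\rangle|\le(1-\alpha)n_3.\tag{15}$$
Thus $\Pi_{S_m}x_l^\pm=\rho e_m+\rho'o_m$ with $|\rho|,|\rho'|\le1-\alpha$. Its coefficients on $x_m^+,x_m^-$ have $\ell_1$ norm $\max(|\rho|,|\rho'|)$, which proves (1).

The off-diagonal entry of $\Sigma_{S_mS_m}$ is $2n/N-1\le0$. The inverse therefore has nonnegative entries and row sums $N/(2n)\le\beta$, which proves (2).

We have $\Pi_{S_m}\mu^m=2\gamma e_m=\gamma(x_m^++x_m^-)$, which proves (3).

Finally, $\langle x_l^\pm,\mu^m-2\gamma e_m\rangle=(2\gamma-h)\Delta$. This is zero if $t\ge1/2$. Otherwise, by (13), it lies between $0$ and $(1-2t)(1+t)N\alpha\gamma/\beta\le(1-t)N\alpha\gamma/\beta$. This proves (4). ∎

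**Proof of (a).** Fix a good $X$. The laws $\mathbb P_l$ and $\mathbb P_1$ differ in at most $n_2$ entries, where the means are $h$ and $-h$. By (14),
$$\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P_1)\le n_2h\log\frac{1+h}{1-h}\le3n_2h^2\le0.24L .$$
Suppose that a selector $\hat S$ fails with probability at most $\delta$ under every $\mathbb P_m$. Then some $l\ne1$ has $\mathbb P_1(\hat S=S_l)\le\delta/(M-1)\le4e^{-L}$, while $\mathbb P_l(\hat S=S_l)\ge7/8$. By (12),
$$\tfrac78(L-\log4)\le0.24L+\log2,$$
so $L<3.1$. This contradicts $L\ge\log48$. ∎

**Proof of (b).** Let $U_m=\langle e_m,\tilde Y\rangle$ and $V_m=\langle o_m,\tilde Y\rangle$.

First, we find a necessary condition for success that does not involve $\lambda$. Suppose that $X$ is good and that a solution $\hat\theta$ of (5) has support $S_1$, with signs $s^+,s^-$. Write $X\hat\theta=\phi e_1+\phi'o_1$. The optimality conditions on $S_1$ give
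$$U_1=n\phi+N\lambda\frac{s^++s^-}2,\qquad V_1=n_3\phi'+N\lambda\frac{s^+-s^-}2 .$$
If $s^+=s^-$, then $\phi$ has sign $s^+$. Otherwise $\phi'$ has sign $s^+$. In both cases
$$|U_1|+|V_1|=N\lambda+n|\phi|+n_3|\phi'| .$$
For $2\le l\le M$, the remaining optimality conditions and (15) give
$$|U_l|+|V_l|=\max_\pm|\langle x_l^\pm,\tilde Y\rangle|\le N\lambda+(1-\alpha)(n|\phi|+n_3|\phi'|)<|U_1|+|V_1|.\tag{16}$$

Next, we show that (16) often fails. Draw $X$ without conditioning on goodness, and then draw $\tilde Y$ from $\mathbb P_1$. The $V_m$ are independent sums of $n_3$ unbiased signs, and they are independent of all the $U_m$. For $l\ne1$, the variable $U_1-U_l$ is a sum of $n_2$ independent signs of mean $h$, minus a sum of $n_2$ independent unbiased signs. With $y_0=8cN+6\sqrt N$, (14) gives
$$\mathbb E\big(|V_1|+|U_1-U_l|\big)\le n_2h+3\sqrt N\le y_0/2 .$$
Condition on $V_2,\dots,V_M$. If one of them is at least $y_0$, Markov's inequality shows that $|U_l|+|V_l|\ge|U_1|+|V_1|$ for that index with probability at least $1/2$.

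It remains to bound $q=\Pr(V_2\ge y_0)$. Change the mean of each of the $n_3$ signs to
$$\tau=\frac{y_0+\sqrt{2N}}{n_3}\le16c+\frac{15}{\sqrt N}\le1 .$$
By Chebyshev's inequality, the event then has probability at least $1/2$. The divergence of the new law from the old one is at most
$$n_3\tau^2\le256c^2N+225\le L/4+225 .$$
By (12), $q\ge e^{-L/2-452}$. Hence $(M-1)q\ge\frac\delta4e^{L/2-452}\ge8\delta$ once $L$ exceeds a universal constant.

The strict inequality in (16) thus fails for some $l$ with probability at least $\frac12(1-e^{-8\delta})>2\delta$. Discarding the matrices that are not good costs at most $\delta$. So for some good $X$, it fails with $\mathbb P_1$-probability greater than $\delta$. Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 3

Implicit constants in this section depend only on $\alpha,\beta,t$. In particular, they do not depend on $k$ or $C_1$.

**Construction.** Choose $\alpha_0\in(\alpha,1)$ and $\beta_0\in(1,\beta)$ with $\alpha_0/\beta_0<(1+t/4)\alpha/\beta$. Let $\mathcal I$ be the interval with center $\sqrt{(1-\alpha_0)/\beta_0}$ and half-length $\sqrt{3\alpha_0/\beta_0}$. By Cauchy–Schwarz, $\mathcal I\subseteq[-2,2]$.

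Let $Z$ be uniform on the integers in $\sqrt k\,\mathcal I$ that have the parity of $k$. Define
$$\nu=\frac{\mathbb EZ}k,\qquad z_*=\frac{\mathbb EZ^2}{\mathbb EZ},\qquad\alpha_k=\frac{\operatorname{Var}Z}{\mathbb EZ^2},\qquad\beta_k=\frac k{\mathbb EZ^2}.$$
As $k\to\infty$, the variable $Z/\sqrt k$ tends in law to the uniform distribution on $\mathcal I$. Hence $\alpha_k\to\alpha_0$ and $\beta_k\to\beta_0$. Choose $k_0$ so that every $k\ge k_0$ has $0<\nu\le2/\sqrt k\le1/2$, $z_*=O(\sqrt k)$ and
$$\alpha_k\ge\frac{\alpha+\alpha_0}2,\qquad1\le\beta_k\le\frac{\beta+\beta_0}2,\qquad\frac{\alpha_k}{\beta_k}\le\Big(1+\frac t4\Big)\frac\alpha\beta.\tag{17}$$

Put $\gamma_0=(1+t/4)\gamma$ and $t_0=\min(1,2t)$. For a set $S$ of size $k$, define a law $\mathsf P_S$ for one row $(x,y)\in\{-1,1\}^{P+1}$ as follows.

1. Draw $Z$, and let $x_S$ be uniform among the sign vectors with sum $Z$.
2. Draw the other features independently, each with mean $\nu$.
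3. Draw $y$ with $\mathbb E[y\mid x]=\gamma_0\big(t_0Z+(1-t_0)z_*\big)$.

Since $\gamma_0=O((C_1k)^{-1/2})$, this conditional mean lies in $[-1/2,1/2]$ when $C_1$ is large. Let $\mathsf Q$ be the product law with the same coordinate means, namely $\nu$ and $\bar y=\mathbb Ey$. Under $\mathbb P$, the set $S$ is uniform, and given $S$ the rows are independent draws from $\mathsf P_S$. Let $\mathbb Q=\mathsf Q^{\otimes N}$.

**Proof of (a).** Condition on $S$. Given $X$, the entries of $\tilde Y$ are independent. With $\omega=z_*X^\top\mathbf 1/N$, we have
$$\theta^*=\gamma_0\big(t_0\mathbf 1+(1-t_0)\Sigma_{SS}^{-1}\omega_S\big),\qquad\frac{X_{\bar S}^\top r}N=\gamma_0(1-t_0)\big(\omega_{\bar S}-\Sigma_{\bar SS}\Sigma_{SS}^{-1}\omega_S\big).$$

First, replace $\Sigma$ and $\omega$ by their means $\bar\Sigma$ and $\bar\omega=\mathbf 1/\beta_k$. The matrix $\bar\Sigma_{SS}$ has unit diagonal, equal off-diagonal entries and row sums $1/\beta_k\in(0,1]$. So $I-\bar\Sigma_{SS}$ is entrywise nonnegative with row sums below 1. By the Neumann series, $\bar\Sigma_{SS}^{-1}$ is entrywise nonnegative with row sums $\beta_k$. Every entry of $\bar\Sigma_{\bar SS}$ is $\nu^2$, and $k\nu^2\beta_k=1-\alpha_k$. The left sides of (1)–(4) therefore become
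$$1-\alpha_k,\qquad\beta_k,\qquad\gamma_0,\qquad\gamma_0(1-t_0)\alpha_k/\beta_k .$$

By (17), conditions (1)–(3) hold with relative slack bounded away from zero. If $t\ge1/2$, then $r=0$ identically and (4) holds. If $t<1/2$, the last quantity is at most
$$(1+t/4)^2(1-2t)\,\alpha\gamma/\beta\le(1-t-2t^2)\,\alpha\gamma/\beta,$$
so (4) also has such slack.

Now suppose that $\|\Sigma_{\cdot S}-\bar\Sigma_{\cdot S}\|_\infty\le\zeta$ and $\|\omega-\bar\omega\|_\infty\le\zeta$, where $\zeta\le1/(2\beta)$. Then $\Sigma_{SS}$ is invertible and $\|\Sigma_{SS}^{-1}-\bar\Sigma_{SS}^{-1}\|_\infty\le2\beta^2\zeta$. The left sides of (1) and (2) move by $O(\zeta)$, and those of (3) and (4) move by $O(\gamma\zeta)$. We can thus fix a constant $\zeta>0$ for which all four conditions still hold.

It remains to show that these two bounds are likely. For any $j$ and any $s\in\{-1,1\}^k$, the single-row variable $x_j\langle s,x_S\rangle$ is bounded by $k$ and has variance at most $s^\top\bar\Sigma_{SS}s\le2k$. Apply Bernstein's inequality to these variables and Hoeffding's inequality to the entries of $\omega$. The total failure probability is at most
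$$P2^ke^{-N\zeta^2/(6k)}+2Pe^{-N\zeta^2/(2z_*^2)}.$$
Since $2^k\le P$ and $N\ge C_1k\log P$, this is $o(1)$ when $C_1$ is large. ∎

**Proof of (b).** The first claim follows from $|Z|\le2\sqrt k$. Under $\mathsf Q$, a sum of $k$ features stochastically dominates a sum of $k$ unbiased signs. By the central limit theorem, after enlarging $k_0$, it exceeds $2\sqrt k$ with probability at least $0.02$. Some set of size $k$ therefore satisfies the inequality with probability at most $P^ke^{-0.02N}$. This is $o(1)$ if $C_1\ge100$. ∎

**Proof of (c).** Let $\mathcal L_S=d\mathsf P_S/d\mathsf Q$. Each possible value of $Z$ has probability $O(k^{-1/2})$ under $\mathsf P_S$. Under $\mathsf Q$, the sum of $x_S$ takes that value with probability $\Omega(k^{-1/2})$, by Stirling's formula and $\nu\le2/\sqrt k$. Given this sum, the features have the same distribution under both laws. The conditional probabilities of $y$ differ by a factor of at most 3. Hence $\mathcal L_S\le C_2$, for a constant $C_2$ that does not depend on $k$ or $C_1$.

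An orthonormal basis of $L^2(\mathsf Q)$ consists of the functions
$$\varphi_U=\prod_{j\in U}\frac{x_j-\nu}{\sqrt{1-\nu^2}}\qquad\text{and}\qquad\varphi_U\cdot\frac{y-\bar y}{\sqrt{1-\bar y^2}},\qquad U\subseteq\{1,\dots,P\}.$$
The two coefficients of $\mathcal L_S$ at $U$ vanish unless $U\subseteq S$, and in that case they depend only on $i=|U|$. Let $w_i$ be the sum of their squares. By Parseval's identity, $\sum_i\binom kiw_i\le C_2$.

The coordinate means agree under $\mathsf P_S$ and $\mathsf Q$. So $w_0=1$, and $w_1$ comes only from the covariance of $y$ with a feature $j\in S$. By (17), this covariance is
$$\gamma_0t_0\operatorname{Var}(Z)/k=\gamma_0t_0\alpha_k/\beta_k\le4c .$$
Since $|\nu|,|\bar y|\le1/2$, we get $w_1\le30c^2$. If $|S\cap S'|=\ell$, the bound $\binom\ell i\le(\ell/k)^i\binom ki$ now gives
$$0\le\chi(\ell):=\mathbb E_{\mathsf Q}[\mathcal L_S\mathcal L_{S'}]-1=\sum_{i\ge1}\binom\ell iw_i\le30c^2\ell+\frac{C_2\ell^2}{k^2}.$$
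With $\ell_0=k/(20C_1C_2)$, it follows that
$$N\chi(\ell)\le\frac{\ell\log P}{10}\Big(1+\frac\ell{\ell_0}\Big).\tag{18}$$

Set $b=1/(200C_1C_2)$ and $D=\lfloor bk\log P\rfloor$, so that $D\le\ell_0(\log P)/10$. Let $\mathcal V$ be the span of the functions that depend on at most $D$ rows. It contains every polynomial of degree at most $D$. Let $\Psi$ be the orthogonal projection of $d\mathbb P/d\mathbb Q-1$ onto $\mathcal V$ in $L^2(\mathbb Q)$, where the density is that of $(X,\tilde Y)$.

This density is the average over $S$ of the product over rows of $1+(\mathcal L_S-1)$. When the product is expanded, terms that involve different sets of rows are orthogonal. The projection $\Psi$ keeps the terms that involve between 1 and $D$ rows. For independent uniform sets $S$ and $S'$, we therefore have
$$\mathbb E_{\mathbb Q}\Psi^2=\mathbb E_{S,S'}\sum_{d=1}^D\binom Nd\chi(|S\cap S'|)^d .$$
The inner sum is zero when the overlap $\ell$ is zero. Otherwise, by (18), it is at most
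$$(1+\ell/\ell_0)^D\,P^{\ell/10}\le e^{D\ell/\ell_0}P^{\ell/10}\le P^{\ell/5}.$$
The overlap equals $\ell$ with probability at most $(k^2/P)^\ell$. Since $k\le\log P$, for large $P$ we obtain
$$\mathbb E_{\mathbb Q}\Psi^2\le\sum_{\ell\ge1}\big(k^2P^{-4/5}\big)^\ell\le P^{-2/3}.$$
For $f\in\mathcal V$, we have $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}[(f-\mathbb E_{\mathbb Q}f)\Psi]$. The claim follows from Cauchy–Schwarz. ∎
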